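\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\tO}{\tilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Pass Complexity of Constructing Optimal Decision Trees from Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many passes over a data stream are needed to construct a globally near-optimal decision tree. Given $m$ observations with $d$ numerical attributes and polynomially bounded integer labels, our deterministic algorithm returns a tree with at most $k$ leaves whose mean squared error, misclassification rate or Gini impurity is within a factor $1+\epsilon$ of the best such tree. For every $\beta\in(0,1)$, it makes $O(k/\beta)$ passes and uses $(d/\epsilon)^{O(k)}\cdot\tO(m^\beta)$ space. We prove that $\Omega(k/\beta)$ passes are necessary, even for randomized algorithms, any approximation factor and a constant number of attributes. For trees of depth $h$, the number of passes is $2^{\Theta(h)}/\beta$, and it is $\Theta(2^h/\beta)$ when $\beta\le 2^{-h}$. In contrast, the split-finding algorithm of Pham, Ta and Vu grows a greedy tree of depth $h$ in $O(h/\beta)$ passes.
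\end{abstract}

\section{Introduction}

A small decision tree is a model that a person can read, so it matters how well a limited number of leaves is used. Greedy methods such as CART \cite{CART} choose one split at a time and may end far from the best tree of the same size. This has motivated algorithms that optimize the whole tree, see for example \cite{HRS}. Such algorithms generally keep the data in memory.

Pham, Ta and Vu \cite{PTV} studied data that arrives as a stream in arbitrary order. For an attribute with $N$ values, they find a $(1+\epsilon)$-optimal \emph{single split} in $O(1/\beta)$ passes and $\tO(N^\beta/\epsilon^2)$ space. Applying this level by level gives a greedy tree of depth $h$ in $O(h/\beta)$ passes, with no approximation guarantee for the tree itself. We ask how many passes it takes to obtain their guarantee for the \emph{entire tree}. The answer is linear in the number of leaves and exponential in the depth.

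\paragraph{Compute a near-optimal tree.}
The stream consists of observations $x_1,\dots,x_m\in[N]^d$ with labels $y_1,\dots,y_m$. Each internal node of a decision tree $T$ has an attribute and a threshold $j\in\{0,\dots,N\}$. It sends an observation left if that attribute is at most $j$, and right otherwise. Let $S_v$ be the multiset of labels reaching leaf $v$. The loss of $T$ is $L(T)=\frac1m\sum_v \mathrm{err}(S_v)$, where $\mathrm{err}(\emptyset)=0$ and $\mathrm{err}$ is one of the following.
\begin{itemize}
\item \emph{Mean squared error.} Labels lie in $\{0,\dots,M\}$, and $\mathrm{err}(S)=\min_{c\in\mathbb R}\sum_{y\in S}(y-c)^2$.
\item \emph{Misclassification rate.} Labels are $\pm1$, and $\mathrm{err}(S)=\min\{f_{-1},f_{+1}\}$, where $f_{\pm1}$ are the label counts in $S$.
\item \emph{Gini impurity.} Labels are $\pm1$, and $\mathrm{err}(S)=2f_{-1}f_{+1}/|S|$.
\end{itemize}
For the last two losses we put $M=1$. In the \emph{size problem}, a tree is admissible if it has at most $k$ leaves. In the \emph{depth problem}, it is admissible if its depth is at most $h$, and we write $k=2^h$. In both, $\opt$ is the least loss of an admissible tree.

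\begin{theorem}[Main Result 1]\label{thm:upper}
Let $k\ge2$, $\epsilon\in(0,1/2]$ and $\beta\in(0,1)$. For both problems and all three losses, there is a deterministic $O(k/\beta)$-pass algorithm that uses $(d/\epsilon)^{O(k)}\cdot\tO((mM)^\beta)$ space and outputs an admissible tree $T$ with $L(T)\le(1+\epsilon)\opt$.
\end{theorem}

The output uses no extra leaves or levels, and the number of passes depends on neither $d$ nor $\epsilon$.

\paragraph{Lower bound for trees with $k$ leaves.}
Call a randomized algorithm a \emph{solver} if it does one of the following with probability at least $2/3$, on every stream of at most $m$ observations from $[m]^{21}$ with binary labels: it decides whether $\opt=0$, or it outputs an admissible tree whose loss is zero whenever $\opt=0$. An approximation algorithm with any finite factor, for any of the three losses, is a solver. Our lower bounds assume that
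\begin{equation}\label{eq:range}
m^\beta\ge(k\log m)^C\qquad\text{and}\qquad m^{1-\beta}\ge k^C,
\end{equation}
where $C$ is a sufficiently large absolute constant. Both $k$ and $\beta$ may depend on $m$.

\begin{theorem}[Main Result 2]\label{thm:size}
Let $k\ge10$ and assume \eqref{eq:range}. Every solver for the size problem that uses $m^\beta$ bits makes $\Omega(k/\beta)$ passes.
\end{theorem}

Fix $k\ge10$, $d\ge21$ and $\epsilon$, and let $N=m$ and $M\le m$. For large $m$, Theorems \ref{thm:upper} and \ref{thm:size} show that the number of passes needed with $s$ bits of memory is
\[
\Theta\!\left(\frac{k\log m}{\log s}\right)\qquad\text{for all }\ \log^{C'}m\le s\le m^{0.99}.
\]
Here $C'$ and the constants in $\Theta$ are absolute.

\paragraph{Lower bound for trees of depth $h$.}
The hard trees in Theorem \ref{thm:size} are long and thin. One might hope that shallow trees are easier, since one pass can serve all nodes of a level. Our third result rules this out.

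\begin{theorem}[Main Result 3]\label{thm:depth}
Let $h\ge5$ and assume \eqref{eq:range} with $k=2^h$. Every solver for the depth problem that uses $m^\beta$ bits makes $\Omega(2^{\gamma h}/\beta)$ passes, where
\[
\gamma=\max\left\{\frac12,\ 1-\frac{4}{\log(1/\beta)}\right\}.
\]
In particular, $\Omega(2^h/\beta)$ passes are needed when $\beta\le2^{-h}$.
\end{theorem}

Thus optimal trees need exponentially more passes than greedy trees, even with $m^{0.99}$ bits of memory. Figure \ref{fig:summary} collects the bounds.

\begin{figure}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Output & Upper bound & Lower bound\\ \hline
Greedy tree of depth $h$ & $O(h/\beta)$ \cite{PTV} & \\ \hline
$(1+\epsilon)$-optimal, $k$ leaves & $O(k/\beta)$ & $\Omega(k/\beta)$\\ \hline
$(1+\epsilon)$-optimal, depth $h$ & $O(2^h/\beta)$ & $\Omega(2^{h/2}/\beta)$\\ \hline
$(1+\epsilon)$-optimal, depth $h$, $\beta\le2^{-h}$ & $O(2^h/\beta)$ & $\Omega(2^h/\beta)$\\ \hline
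\end{tabular}
\caption{Number of passes with $m^\beta$ space, for $N,M\le m$ and $m$ large in terms of the other parameters.}
\label{fig:summary}
\end{figure}

Our bounds concern passes and space. The algorithm uses exhaustive search on its summaries, and we do not optimize its running time or the factor $(d/\epsilon)^{O(k)}$. The lower bounds do not cover algorithms that may exceed the size or depth budget. For fixed $\beta$ and growing $h$, the exact base of the exponential remains open.

\paragraph{Massively parallel computation model.}
The summaries that we compute in a pass can be merged. This gives a deterministic $O(k/\beta^2)$-round algorithm in the massively parallel computation (MPC) model (Theorem \ref{thm:mpc}).

\paragraph{Related work and comparison to our results.}
Domingos and Hulten \cite{DH} grow greedy trees from i.i.d.\ streams. After \cite{PTV}, Ta and Vu \cite{TV} obtained nearly tight one-pass bounds for a single split with additive error, and Tatti \cite{Tatti} sped up split selection on sparse streams. For whole trees, Jubran et al.\ \cite{JSNF} construct coresets when the observations fill a grid, and point out that general data has no small coreset preserving the loss of every tree. We know of no earlier tight trade-off between passes and space for optimal trees.

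We take from \cite{PTV} the idea of guessing the error on each side of a split and then using monotonicity. Offline, Ordyniak and Szeider \cite{OS} and Kobourov et al.\ \cite{Kob} find zero-error trees by searching for the largest threshold at which one subtree is still feasible. Their binary searches are nested, so the costs of the levels multiply. We avoid nesting by using small certificates of infeasibility, in the spirit of Clarkson's algorithm \cite{Clarkson}. Kane et al.\ \cite{KLMY} relate such certificates to proper learning with little communication.

Assadi, Karpov and Zhang \cite{AKZ} implement Clarkson's algorithm in $O(\nu/\beta)$ passes for LP-type problems of dimension $\nu$. They also prove an $\Omega(1/\beta)$ bound for linear programming in the plane. For noisy data, a certificate made of observations can grow with the number of errors, so our certificates consist of boxes. Our lower bounds must also obtain the \emph{product} of $k$ and $1/\beta$, with a constant number of attributes.

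\paragraph{Preliminaries and notation.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are binary. The notation $\tO$ hides a fixed power of $\log(mNM)$. A \emph{box} is a product of integer intervals and may be empty. We may assume that $m$ is known, at the cost of one pass.

\paragraph{Paper organization.}
Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:lower} proves Theorems \ref{thm:size} and \ref{thm:depth}. Section \ref{sec:mpc} treats the MPC model. Two auxiliary lemmas are proved in Appendix \ref{sec:omitted}.

\section{Compute Near-Optimal Trees in Data Streams}\label{sec:upper}

\paragraph{Turning predictions into splits.}
We first consider a discrete problem. Each leaf predicts a value $c\in\{0,\dots,G\}$, and an observation with label $y$ pays an integer cost $\phi(y,c)\ge0$. We assume that $\phi(y,\cdot)$ is nonincreasing up to a point where it equals $0$, and nondecreasing afterwards. Let $W=m\cdot\max\phi$.

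Put $\mathcal X=[N]^d\times[G]$ and define two integer-valued measures on $\mathcal X$. For every $i\in[m]$ and $\theta\in[G]$, the point $(x_i,\theta)$ receives mass
\[
(\phi(y_i,\theta)-\phi(y_i,\theta-1))_+\ \text{ in }\mu^{\uparrow},\qquad
(\phi(y_i,\theta-1)-\phi(y_i,\theta))_+\ \text{ in }\mu^{\downarrow}.
\]
Each measure has total mass at most $W$. By telescoping, every box $B\subseteq[N]^d$ satisfies
\begin{equation}\label{eq:lift}
\sum_{i:\,x_i\in B}\phi(y_i,c)=\mu^{\uparrow}(B\times[1,c])+\mu^{\downarrow}(B\times(c,G]).
\end{equation}
This is a discrete form of the familiar mixture representation of a loss \cite{EGJK}. It lets us treat a prediction as one more split.

A \emph{skeleton} is obtained from an admissible tree as follows. Erase the thresholds and keep the attributes. Replace each leaf by a node that splits the last coordinate of $\mathcal X$. Give its left child the measure $\mu^\uparrow$ and its right child the measure $\mu^\downarrow$. A skeleton has at most $2k$ leaves and depth at most $k$, and there are at most $(4d)^k$ skeletons. We write $\mu_v$ for the measure of leaf $v$.

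Let $u$ be a node of a skeleton and let $Q\subseteq\mathcal X$ be a box. An assignment of thresholds to the subtree of $u$ divides $Q$ into cells $Q_v$, one for each leaf $v$ of that subtree. If $u$ is the root and $Q=\mathcal X$, then by \eqref{eq:lift} the corresponding decision tree has cost $\sum_v\mu_v(Q_v)$.

Given nonnegative integer budgets $z=(z_v)$, we call $(u,Q)$ \emph{$z$-feasible} if some assignment has $\mu_v(Q_v)\le z_v$ for all leaves $v$ below $u$. Feasibility passes to sub-boxes, and the empty box is feasible. We write $Q^{\le j}$ and $Q^{>j}$ for the two parts of $Q$ when $u$ has threshold $j$.

\paragraph{A certificate of infeasibility.}
The next lemma shows that one box per leaf refutes all assignments at once.

\begin{lemma}\label{lem:cert}
Suppose $(u,Q)$ is not $z$-feasible. Then there are boxes $C_v$ with $\mu_v(C_v)>z_v$, one for each leaf $v$ below $u$, with the following property. For every box $Q'\supseteq Q$ and every assignment, some leaf $v$ has $C_v\subseteq Q'_v$.
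\end{lemma}

\begin{proof}
If $u$ is a leaf, take $C_u=Q$. Otherwise let $u_1,u_2$ be its left and right children. Let $g$ be the largest threshold for which $(u_1,Q^{\le g})$ is feasible. It exists because $Q^{\le0}$ is empty. Then $(u_2,Q^{>g})$ is infeasible. In particular $Q^{>g}\ne\emptyset$, so $g+1$ is a valid threshold and $(u_1,Q^{\le g+1})$ is infeasible.

Apply induction to these two pairs and take all the resulting boxes. Suppose an assignment gives $u$ the threshold $j$. If $j\ge g+1$, the left child receives a box containing $Q^{\le g+1}$. If $j\le g$, the right child receives a box containing $Q^{>g}$. In either case the induction hypothesis supplies $v$.
\end{proof}

\paragraph{Fixing one split.}
We use the standard merge-and-reduce summary, see \cite{BCEG}. A proof of the form we need is in the appendix.

\begin{lemma}\label{lem:summary}
Suppose $w\le W$ points of $\mathcal X$ arrive in a stream, with repetitions allowed. A deterministic one-pass algorithm that stores $O(\delta^{-2}\log|\mathcal X|\log^3W)$ points can estimate the number of points in every box to within $\pm\delta w$. Summaries of several streams can be merged into a summary of their union with the same guarantee.
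\end{lemma}

Fix an integer $r\ge1$. Put $\sigma=\max\{2,W^{1/r}\}$, $\eta=\epsilon/(4k)$ and $z_v^+=\lfloor(1+\eta)z_v\rfloor$. Consider an internal node $u$. Let $u_1$ be its child with fewer leaves, say $k_1$ leaves, and let $u_2$ be the other child. We describe the case where $u_1$ is the left child. The other case follows by reversing the axis.

Algorithm \ref{alg:split} repeatedly proposes an optimistic assignment for $u_1$. Each leaf remembers the cells proposed for it. It keeps separate summaries of the regions covered at least once, at least twice, and so on. We will see that the masses of these regions shrink geometrically until they are comparable to the budget, so their summaries become very accurate.

\begin{algorithm}[h]
\caption{Fixing the threshold of $u$, given a box $Q$ and budgets $z$.}
\label{alg:split}
$K\leftarrow k_1r+1$ and $\delta\leftarrow\eta/(6K\sigma)$. Give each leaf below $u_1$ an empty list of boxes.\\
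\For{$t=1,\dots,K$}{
For each leaf $v$ below $u_1$ and each $0\le i\le r$, let $A_{v,i}$ be the set of points of $\mathcal X$ that lie in at least $i$ entries of the list of $v$.\\
In one pass, compute every $a_{v,i}=\mu_v(A_{v,i})$, and summaries that give estimates $\hat\mu_{v,i}(B)=\mu_v(B\cap A_{v,i})\pm\delta a_{v,i}$ for all boxes $B$.\\
Call $B$ \emph{plausible} for $v$ if $\hat\mu_{v,i}(B)\le z_v+\delta a_{v,i}$ for all $i$.\\
Find the largest $j_t$ such that some assignment to the subtree of $u_1$ divides $Q^{\le j_t}$ into cells that are plausible for their leaves.\\
Take one such assignment, and append each cell to the list of its leaf.
}
Return $j=\min_t j_t$.
\end{algorithm}

To carry out a pass, we expand each observation into its unit masses, test membership in $A_{v,i}$ from the stored list, and apply Lemma \ref{lem:summary}. Empty boxes are plausible, so $j_t$ always exists. It can be found by enumerating assignments with $O(k)$ counters.

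\begin{lemma}\label{lem:split}
If $(u,Q)$ is $z$-feasible, then Algorithm \ref{alg:split} returns $j$ such that $(u_1,Q^{\le j})$ is $z^+$-feasible and $(u_2,Q^{>j})$ is $z$-feasible.
\end{lemma}

\begin{proof}
Let $j^\star$ be the threshold of $u$ in a feasible assignment. A box with $\mu_v(B)\le z_v$ is always plausible for $v$. Hence $j_t\ge j^\star$ for every $t$, which proves the claim about $u_2$.

In every round, a plausible box $B$ satisfies
\begin{equation}\label{eq:plaus}
\mu_v(B\cap A_{v,i})\le z_v+2\delta a_{v,i}\qquad(0\le i\le r).
\end{equation}
We show by induction on $i$ that, throughout the algorithm,
\[
\mu_v(A_{v,i})\le2Kz_v+W\sigma^{-i}.
\]
This is clear for $i=0$. The set $A_{v,i+1}$ starts empty, and appending $B$ adds to it only points of $B\cap A_{v,i}$. At most $K$ boxes are appended, and $2\delta K\le1/\sigma\le1/2$. So \eqref{eq:plaus} gives
\[
\mu_v(A_{v,i+1})\le Kz_v+2\delta K\,(2Kz_v+W\sigma^{-i})\le2Kz_v+W\sigma^{-i-1}.
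\]

Since $\sigma^r\ge W$, every plausible box satisfies $\mu_v(B\cap A_{v,r})\le z_v+2\delta(2Kz_v+1)$. The right side is at most $(1+\eta)z_v$ if $z_v\ge1$, and less than $1$ if $z_v=0$. Masses are integers, so
\begin{equation}\label{eq:deep}
\mu_v(B\cap A_{v,r})\le z_v^+.
\end{equation}

Suppose that $(u_1,Q^{\le j})$ is not $z^+$-feasible. Take the boxes $C_v$ of Lemma \ref{lem:cert}, so that $\mu_v(C_v)>z^+_v$. Since $j_t\ge j$, in every round some leaf $v$ receives a cell containing $C_v$. There are $k_1r+1$ rounds, so this happens $r+1$ times to the same leaf $v$. On the last of these occasions, $C_v$ lies both in $A_{v,r}$ and in a plausible box. This contradicts \eqref{eq:deep}.
\end{proof}

\paragraph{Fixing all splits.}
We now apply this procedure from the top down.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a skeleton and budgets $z$. Run Algorithm \ref{alg:split} at the root with $Q=\mathcal X$. Then recurse in parallel on $(u_1,Q^{\le j})$ with budgets $z^+$ and on $(u_2,Q^{>j})$ with budgets $z$. If the root is $z$-feasible, Lemma \ref{lem:split} shows that every recursive call is feasible for its budgets. The resulting tree then costs at most $(1+\eta)^k\sum_vz_v\le e^{\epsilon/4}\sum_vz_v$.

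A subtree with $n$ leaves takes at most $(n-1)(r+1)$ passes. Indeed, if its children have $k_1\le k_2$ leaves, then by induction it takes at most
\[
(k_1r+1)+(k_2-1)(r+1)\le(k_1+k_2-1)(r+1)
\]
passes. So one run takes $O(kr)$ passes, whether or not $z$ is feasible.

We run all skeletons in parallel, each with the following guesses for $z$. Let $Z\le2W$ be a power of two and let $\Delta=\epsilon Z/(8k)$. Take $z_v=\lfloor n_v\Delta\rfloor$, where the $n_v$ are nonnegative integers with sum at most $8k/\epsilon+2k$. This gives $(1/\epsilon)^{O(k)}\log(2W)$ guesses.

Let $z^\star_v$ be the leaf masses of an optimal solution, and let $Z^\star=\sum_vz_v^\star$. If $Z^\star=0$, the zero guess is feasible for its skeleton. Otherwise take $Z^\star\le Z<2Z^\star$ and $n_v=\lceil z_v^\star/\Delta\rceil$. Then $z_v\ge z_v^\star$, and $\sum_vz_v\le Z^\star+2k\Delta\le(1+\epsilon/2)Z^\star$. In both cases some run has cost at most $e^{\epsilon/4}(1+\epsilon/2)Z^\star\le(1+\epsilon)Z^\star$. One more pass evaluates all the candidates exactly, and we keep the best.

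A run stores $O(kr)$ summaries and $O(k^2r)$ boxes at a time, and $1/\delta=O(k^2r\sigma/\epsilon)$. The total space is therefore
\[
(d/\epsilon)^{O(k)}\cdot W^{2/r}\cdot\mathrm{poly}(r,\log(WNG)).
\]

It remains to choose $\phi$. For misclassification, rename the labels $0,1$ and take $G=1$ and $\phi(y,c)=|y-c|$. With these labels the Gini loss is exactly twice the squared loss, so only regression is left.

For regression, we may assume $\epsilon\ge1/m$, since otherwise we can store the stream. Take $G=mM$ and $\phi(y,c)=(my-c)^2$, so that $c$ stands for the prediction $c/m$. Let $S$ be the optimal total squared error. If $S=0$, all leaf means are integers. Otherwise some leaf has two different integer labels, so $S\ge1/2$. Rounding the means to multiples of $1/m$ then adds at most $m/(2m)^2\le\epsilon S/2$. Solving the discrete problem with accuracy $\epsilon/3$ thus gives loss at most $(1+\epsilon)\opt$.

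In all cases $W\le(mM)^3$. We may assume $\beta\ge1/\log(mM)$, since at that value $(mM)^\beta=2$. Taking $r=\lceil6/\beta\rceil$ gives $W^{2/r}\le(mM)^\beta$ and $O(k/\beta)$ passes.
\end{proof}

\section{Lower Bounds for Optimal Trees in Data Streams}\label{sec:lower}

We reduce from pointer chasing \cite{NW,Yeh}. Let $\Sigma=\{0,\dots,n-1\}$. Alice holds $f_A:\Sigma\to\Sigma$ and Bob holds $f_B:\Sigma\to\Sigma$. For even $t$, let $F_t=(f_B\circ f_A)^{t/2}$.

\begin{theorem}[{\cite[Corollary 1.3]{MYZ}}]\label{thm:pc}
Consider a randomized protocol with at most $t-1$ messages, in which Alice speaks first. If it computes the parity of $F_t(0)$ with error at most $1/3$, then it communicates $\Omega(n/t)$ bits.
\end{theorem}

We first show that a data set can force the shape of a tree and impose logical constraints on its thresholds. We then use those constraints to chase pointers.

\subsection{Threshold programs}

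A \emph{program} is a full binary tree whose leaves are called \emph{slots}. Every internal node is a variable with values in $\{0,\dots,\Lambda\}$. For a variable $X$ and an integer $a$, the inequality $[X\ge a]$ is \emph{allowed} in the left subtree of $X$, and $[X\le a]$ is allowed in its right subtree.

Each slot $v$ has a set $U(v)$ of ancestors that it \emph{mentions}. It \emph{forbids} a list of clauses, each a conjunction of allowed inequalities about $U(v)$. A \emph{solution} is an assignment that makes every forbidden clause false. The program has \emph{width} at most $5$ if, for every node or slot $u$, the slots in the subtree of $u$ together mention at most five proper ancestors of $u$.

The shape and the sets $U(v)$ are public, while a clause may be known to just one player.

\begin{lemma}\label{lem:compile}
Consider a program of width at most $5$ with $\kappa$ slots, and let $k\in\{2\kappa,2\kappa+1\}$. There is a data set in $[\kappa(\Lambda+1)]^{21}$ with binary labels such that:
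\begin{enumerate}
\item It consists of at most $k^{20}+1$ public observations and at most one observation per clause. The latter is determined by that clause and the public information.
\item Some tree with at most $k$ leaves has zero loss if and only if the program has a solution. For $k=2\kappa$, such a tree can be taken to be one level deeper than the program.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $k=2\kappa$. Number the slots $1,\dots,\kappa$ from left to right. Give the number $u$ to the lowest common ancestor of slots $u$ and $u+1$. Put $p_v=v(\Lambda+1)$. We use $7$ \emph{routing} attributes and $13$ \emph{labeling} attributes. The last attribute is always $1$.

\emph{The intended trees.} From the top down, give each internal node $u$ a routing attribute $c(u)$. Choose it to differ from the attribute of the parent of $u$, and from those of the at most five proper ancestors mentioned below $u$. Consequently:
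\begin{equation}\label{eq:color}
\text{if $u\in U(v)$, no node strictly between $u$ and $v$ has attribute $c(u)$.}
\end{equation}
Each slot $v$ will get a labeling attribute $b(v)$. An assignment $\tau$ defines a decision tree $T_\tau$ with $2\kappa$ leaves. Node $u$ splits $c(u)$ at $p_u+\tau_u$. Slot $v$ splits $b(v)$ at $v$, and predicts $-1$ on the left and $+1$ on the right. Whatever $\tau$ is, a coordinate in $[p_u,p_{u+1}]$ is sent left by nodes numbered above $u$, and right by nodes numbered below $u$.

\emph{Clause observations.} Consider a clause at slot $v$, and discard it if it can never hold. By merging inequalities and adding trivial ones, assume it has exactly one inequality for each $u\in U(v)$, with constant $a\in\{0,\dots,\Lambda\}$. Set coordinate $c(u)$ to $p_u+a$ if that inequality is $[u\ge a]$, and to $p_u+a+1$ if it is $[u\le a]$. These attributes are distinct by \eqref{eq:color}. Set all other routing coordinates to $p_v$.

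An ancestor of $v$ outside $U(v)$ sends this point toward $v$. Indeed, by \eqref{eq:color} it reads either $p_v$ or the coordinate of a member of $U(v)$ below it. A node $u\in U(v)$ sends the point toward $v$ exactly when its inequality holds. If the first failure is at $u$, the point enters a subtree with no member of $U(v)$. It then reaches a slot $e(v,u)\ne v$ that depends only on $v$ and $u$.

Form a graph on the slots by joining $v$ to $v+1$ and to every $e(v,u)$. Each slot creates at most six edges, so every subgraph has a vertex of degree at most $12$. Let $b$ be a proper coloring with $13$ colors. Set coordinate $b(v)$ of the clause observation to $1$, and its other labeling coordinates to $\kappa+1$. Give it the label $+1$. Slot $v$ predicts $-1$ for it, and every slot $e(v,u)$ predicts $+1$. Hence $T_\tau$ misclassifies it exactly when the clause holds under $\tau$.

\emph{Anchors.} The public observations, called anchors, are all points with routing coordinates in $\{p_1,\dots,p_\kappa\}$ and labeling coordinates in $[\kappa+1]$. They are labeled by $T_\tau$, and these labels do not depend on $\tau$. Thus $T_\tau$ classifies all the data correctly exactly when $\tau$ is a solution. It remains to show that a tree $T$ with at most $2\kappa$ leaves that classifies all anchors correctly is some $T_\tau$.

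Associate with node $u$ the \emph{cut} between $p_u$ and $p_{u+1}$ in attribute $c(u)$. Associate with slot $v$ the cut between $v$ and $v+1$ in attribute $b(v)$. These $2\kappa-1$ cuts are distinct. A node of $T$ \emph{realizes} a cut if it splits that attribute and separates those two values. A node realizes at most one cut. A \emph{witness} for a cut is a pair of anchors with opposite labels that differ only by crossing it. The tree $T$ must separate every witness, and can do so only at a node realizing the cut. (Forcing cuts by such pairs also appears in \cite{Kob}.)

Slot $v$ has a witness for every routing vector that leads to $v$ and every choice of the other labeling coordinates. For node $u$, take the routing vector $(p_u,\dots,p_u)$ and the same vector with coordinate $c(u)$ raised to $p_{u+1}$. Both reach $u$ and then go to slots $v<v'$. Setting all labeling coordinates to $v'$ gives a witness. Hence $T$ has exactly one internal node for each cut, and no others.

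We now proceed from the top down. Let $u$ be a node or slot. Suppose $T$ realizes the intended cuts at all proper ancestors of $u$, and let $u'$ be the node of $T$ in the position of $u$. Each cut from the subtree of $u$ has a witness reaching $u'$. Each other cut belongs to an ancestor or has a witness that leaves the path to $u'$. So the subtree of $u'$ realizes exactly the cuts from the subtree of $u$. If $u$ is a slot, this determines the subtree of $u'$, including its predictions.

Let $u$ be internal, and suppose $u'$ realizes a cut other than that of $u$. We find a slot $v$ below $u$ that has a witness on each side of $u'$. Its cut is then realized twice, a contradiction.
\begin{itemize}
\item Suppose $u'$ realizes the cut of a slot $v_0$. Take a neighboring slot $v=v_0\pm1$ below $u$. Since $b(v)\ne b(v_0)$, it has witnesses for every value of attribute $b(v_0)$.
\item Suppose $u'$ realizes the cut of an internal node $u_0$ strictly below $u$. Let $v_0$ be a slot in the subtree of the sibling of $u_0$. Consider the two routing vectors that have $p_{u_0}$ or $p_{u_0+1}$ in coordinate $c(u_0)$, and $p_{v_0}$ elsewhere. In the intended tree both reach the parent of $u_0$. Its attribute is not $c(u_0)$, so it sends both to the sibling. No node there separates them, so they reach the same slot $v$. They lie on opposite sides of $u'$.
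\end{itemize}
This proves that $T=T_\tau$ for some $\tau$.

\emph{Odd $k$.} Add a copy of one anchor, with the last attribute set to $2$ and the opposite label. One extra split at the root handles it. Conversely, a tree with zero loss must split the last attribute. Fixing that attribute to $1$ removes at least one leaf and leaves a tree with zero loss on the original data.
\end{proof}

\subsection{Chasing pointers with thresholds}

Constraints on a threshold are one-sided, so a left subtree can only pass an upper bound to its sibling. To pass a pointer exactly, we bound both a number and its complement.

A \emph{guard} at a position of a program is a public family $E=(E_a)_{a\in\Sigma}$. Each $E_a$ is a disjunction of \emph{terms}, which are conjunctions of inequalities allowed at that position. The whole family uses at most two variables. A guard remains valid at all lower positions. To forbid a formula built from guards, we expand it into clauses.

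We use two kinds of constructions. Their properties must hold for every $a\in\Sigma$ and all values of the variables outside the constructed subtree.

A \emph{verifier} for $F:\Sigma\to\Sigma$ takes any guards $E,R$ and builds a subtree that mentions no outside variables except theirs, such that:
\begin{itemize}
\item[(V1)] If $E_a$ and $R_{F(a)}$ hold, the subtree has no solution.
\item[(V2)] If $E_a$ is the only true member of $E$, and $R_{F(a)}$ is false, the subtree has a solution.
\end{itemize}
A \emph{producer} for $w:\Sigma\to\{0,\dots,\Lambda\}$ takes a node $X$ and a guard $E$ at $X$. It builds the left subtree of $X$, mentioning no outside variables except $X$ and those of $E$, such that:
\begin{itemize}
\item[(P1)] If $E_a$ holds and $X>w(a)$, the subtree has no solution.
\item[(P2)] If $E_a$ is the only true member of $E$, and $X=w(a)$, the subtree has a solution.
\end{itemize}

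The \emph{identity verifier} is one slot that forbids $E_a\wedge R_a$ for every $a$. If one player knows $w$, the \emph{table producer} is one slot that forbids $E_a\wedge[X\ge w(a)+1]$ for every $a$.

We identify strings in $\Sigma^q$ with numbers in base $n$, most significant digit first. For $w:\Sigma\to\Sigma^q$, let $\bar w=n^q-1-w$. This replaces each digit $b$ by $n-1-b$. We always take $\Lambda\ge n^q$.

\begin{lemma}[Composition]\label{lem:compose}
Producers for $w$ and $\bar w$ and a verifier for $F$ yield a verifier for $a\mapsto F(w(a)\bmod n)$. Its number of slots is the sum of theirs, and its depth is at most $2$ plus the largest of their depths.
\end{lemma}

\begin{proof}
Take a root $X$ with right child $Y$. The left subtrees of $X$ and $Y$ are the producers for $w$ and $\bar w$, both with guard $E$. The right subtree of $Y$ is the verifier for $F$ with guards $E'$ and $R$, where
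\[
E'_b=\bigvee_{0\le y<n^q,\ y\equiv b\ (\mathrm{mod}\ n)}[X\le y]\wedge[Y\le n^q-1-y].
\]
Let $b=w(a)\bmod n$. If $E_a$ holds, any solution has $X\le w(a)$ and $Y\le\bar w(a)$. Then $E'_b$ holds, and (V1) follows from (V1) for $F$. For (V2), set $X=w(a)$ and $Y=\bar w(a)$. The only true term of $E'$ is the one with $y=w(a)$, so all three subtrees have solutions.
\end{proof}

The next producer follows many pointers with only two slots. It locates the crossing of two monotone curves. Related encodings appear in lower bounds for selection \cite{GM} and planar linear programming \cite{AKZ}.

\begin{lemma}\label{lem:curves}
Let $w\in\Sigma^\ell$ be given by $w_i=g_i(w_1,\dots,w_{i-1})$, where each $g_i$ is known to a specified player. Let $H=(2n)^\ell$. Without communicating, Alice can compute a function $A$ and Bob a function $B$ on $\{0,\dots,n^\ell-1\}$ such that both are nondecreasing, both take integer values in $[-H,H]$, and $A(x)+B(x)$ has the same sign as $x-w$.
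\end{lemma}

\begin{lemma}[Crossing producer]\label{lem:cross}
Let $\ell$ be even and $\Lambda\ge2(2n)^\ell$. Let $w(a)=(f_A(a),f_B(f_A(a)),\dots,F_\ell(a))\in\Sigma^\ell$. Then $w$ and $\bar w$ have producers with two slots.
\end{lemma}

\begin{proof}
Let $A_a,B_a$ be the functions of Lemma \ref{lem:curves} for $w(a)$. The producer is one node $Z$ with two slots. The left slot forbids $[X\ge n^\ell]$. For every $a$ and every $0\le x<n^\ell$, Alice and Bob respectively forbid
\begin{align*}
&E_a\wedge[X\ge x]\wedge[Z\ge H-A_a(x)+1]&&\text{in the left slot,}\\
&E_a\wedge[X\ge x]\wedge[Z\le H+B_a(x)-1]&&\text{in the right slot.}
\end{align*}
If $E_a$ holds, a solution has $H+B_a(X)\le Z\le H-A_a(X)$, so $X\le w(a)$. This is (P1). For (P2), take $Z=H+B_a(w(a))=H-A_a(w(a))$ and use monotonicity. Lemma \ref{lem:curves} applies equally to $\bar w(a)$.
\end{proof}

For the depth problem we need to chain verifiers inside a balanced tree, where consecutive verifiers are linked by only one threshold. The idea is to let that threshold record the whole history of the chain. Appending a digit is a monotone operation, and the input and output thresholds together identify the current pointer.

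\begin{lemma}[Balanced producer]\label{lem:balanced}
Suppose $F$ has a verifier of depth $D$. Let $q=2^i$ with $i\ge0$, and let $w(a)=(F(a),F^2(a),\dots,F^q(a))$. Then $w$ and $\bar w$ have producers of depth $D+i$.
\end{lemma}

\begin{proof}
Let $\pi(b)=b$ for $w$, and $\pi(b)=n-1-b$ for $\bar w$. Take a complete binary tree with $q$ leaf positions. Call its internal nodes $X_1,\dots,X_{q-1}$ from left to right, and put $X_q=X$. Position $s$ lies in the left subtree of $X_s$. For $s>1$ it also lies in the right subtree of $X_{s-1}$.

Place a verifier for $F$ at each position. At position $1$ use the guards $E$ and $R^1_b=[X_1\ge\pi(b)+1]$. At position $s>1$ use
\begin{align*}
E^s_b&=\bigvee_{0\le x<n^{s-1},\ x\equiv\pi(b)\ (\mathrm{mod}\ n)}[X_{s-1}\le x]\wedge[X_s\ge nx],\\
R^s_b&=\bigvee_{0\le x<n^{s-1}}[X_{s-1}\le x]\wedge[X_s\ge nx+\pi(b)+1].
\end{align*}
Fix $a$. Put $\xi_0=0$ and $\xi_s=n\xi_{s-1}+\pi(F^s(a))$, so that $\xi_q$ is the number to be produced.

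For (P1), suppose that $E_a$ holds and consider a solution. By (V1) at position $1$, we have $X_1\le\xi_1$. Suppose $X_{s-1}\le\xi_{s-1}$ but $X_s>\xi_s$, and let $b=F^{s-1}(a)$. The terms with $x=\xi_{s-1}$ make both $E^s_b$ and $R^s_{F(b)}$ true, contradicting (V1). By induction, $X=X_q\le\xi_q$.

For (P2), set $X_s=\xi_s$ for all $s$. Position $1$ has a solution by (V2). Let $s>1$ and $b=F^{s-1}(a)$. The inequalities $\xi_{s-1}\le x$ and $nx\le\xi_s$ hold together only for $x=\xi_{s-1}$. So $E^s_b$ is the only true member of $E^s$. Every $x\ge\xi_{s-1}$ has $nx+\pi(F(b))+1>\xi_s$, so $R^s_{F(b)}$ is false. Hence (V2) applies at position $s$.
\end{proof}

All programs built in this way have width at most $5$. The subtree of a verifier mentions at most four outside variables, and that of a producer at most three. The subtree of $Y$ in Lemma \ref{lem:compose} mentions at most five, and a slot in Lemma \ref{lem:cross} at most four. In Lemma \ref{lem:balanced}, a subtree covering positions $s,\dots,s'$ mentions only $X_{s'}$ and either $X_{s-1}$ or the variables of $E$.

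\subsection{Proofs of the lower bounds}

\paragraph{Parameters.}
We distinguish two regimes.
\begin{itemize}
\item \emph{Small space: $\beta\le1/32$.} Put $\lambda=\lfloor\log(1/\beta)\rfloor-3\ge2$ and $\ell=2^\lambda$, so that $\frac1{16\beta}<\ell\le\frac1{8\beta}$. Put $n=\lfloor m^{2\beta}\rfloor$ and $\Lambda=n^{2\ell}$. Then $2(2n)^\ell\le\Lambda\le\sqrt m$. We use only strings of at most $\ell$ digits. Every guard then has at most $n^\ell$ terms in total, and every slot has at most $n^{2\ell}+1$ clauses.
\item \emph{Large space: $\beta>1/32$.} Put $\ell=2$ and $n=\Lambda=\lfloor m/(2k)\rfloor$. We use only one-digit strings and no crossing producers. Every member of a guard then has at most one term, and every slot has at most $n$ clauses.
\end{itemize}
In both regimes $\ell=\Theta(1/\beta)$.

A \emph{basic step} turns a verifier for $F$ into a verifier for $F\circ F_\ell$ with four more slots. In small space, it is Lemma \ref{lem:compose} with crossing producers. In large space, it is Lemma \ref{lem:compose} applied twice with table producers, first for $f_B$ and then for $f_A$. One basic step applied to the identity verifier gives a verifier for $F_\ell$ of depth at most $4$.

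\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:range}. Suppose the constructions of the appropriate regime give a verifier for $F_t$, where $2\le t\le k\ell$. Suppose it has at most $\lfloor k/2\rfloor$ slots (for the size problem) or depth at most $h-1$ (for the depth problem). Then a solver with $m^\beta$ bits makes at least $t/4$ passes.
\end{lemma}

\begin{proof}
Use constant guards: $E_a$ is true exactly for $a=0$, and $R_b$ is true exactly for odd $b$. The resulting program has a solution if and only if $F_t(0)$ is even.

We may replace any slot by a new, unmentioned node whose children are that slot and an empty slot. This changes neither solvability nor width. In this way we pad the program to exactly $\lfloor k/2\rfloor$ slots, or to a complete tree of depth $h-1$. Now apply Lemma \ref{lem:compile}. A tree of depth $h$ has at most $2^h$ leaves, so in both problems $\opt=0$ if and only if $F_t(0)$ is even. By \eqref{eq:range} and the bounds above, there are at most $m$ observations and all coordinates are at most $m$.

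Suppose the solver makes $p\ge1$ passes. If it outputs a tree, we check that tree with one more pass and $O(k\log m)$ bits. Alice streams the public observations and those of her clauses, and Bob streams the rest. By exchanging memory states, they decide whether $\opt=0$ with at most $2(p+1)$ messages of $O(m^\beta)$ bits each.

If $2(p+1)<t$, Theorem \ref{thm:pc} gives $n/m^\beta=O(t^2)$. In small space, $n/m^\beta\ge m^\beta/2$ and $t\le k\log m$. In large space, $n/m^\beta\ge m^{1-\beta}/(4k)$ and $t\le2k$. Either case contradicts \eqref{eq:range} when $C$ is large enough. Therefore $t\le2(p+1)\le4p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $g=\lfloor(\lfloor k/2\rfloor-1)/4\rfloor\ge1$. Apply $g$ basic steps to the identity verifier. The result is a verifier for $F_{g\ell}$ with $4g+1\le\lfloor k/2\rfloor$ slots. By Lemma \ref{lem:reduce}, the solver makes at least $g\ell/4=\Omega(k/\beta)$ passes.
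\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Start from the verifier for $F_\ell$ of depth at most $4$. We may add $h-5$ more levels.

In large space, $\gamma=1/2$. Given a verifier for $F_t$, Lemma \ref{lem:balanced} with $i=0$ gives producers of the same depth for $F_t$ and its complement. Combine them with the same verifier by Lemma \ref{lem:compose}. This gives a verifier for $F_{2t}$ with two more levels. Repeating, we reach $t=2\cdot2^{\lfloor(h-5)/2\rfloor}=\Omega(2^{h/2}/\beta)$.

In small space, take a verifier for $F_t$ and any $1\le i\le\lambda$. Apply Lemma \ref{lem:balanced}, and then Lemma \ref{lem:compose} with the identity verifier. This uses strings of $2^i\le\ell$ digits and gives a verifier for $F_{2^it}$ with $i+2$ more levels. Do this with $i=\lambda$ as often as possible. If $\rho>2$ levels remain, do it once more with $i=\rho-2$. Since $\lambda+2\ge\max\{4,\frac12\log(1/\beta)\}$, the final $t$ satisfies
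\[
\log(t/\ell)\ge(h-5)\left(1-\frac2{\lambda+2}\right)-2\ge\gamma h-7.
\]

In both regimes $t\le2^h\ell$, so Lemma \ref{lem:reduce} gives $\Omega(2^{\gamma h}/\beta)$ passes. Finally, if $\beta\le2^{-h}$, then $\gamma h\ge h-4$.
\end{proof}

\section{Massively Parallel Computation Algorithms}\label{sec:mpc}

In the MPC model the observations are spread evenly over $m^{1-\beta}$ machines. In one round, a machine may send and receive as much data as fits in its memory.

\begin{theorem}\label{thm:mpc}
Suppose $M\le m^{O(1)}$. For both problems and all three losses, a deterministic MPC algorithm with $(d/\epsilon)^{O(k)}\cdot\tO(m^\beta)$ memory per machine computes an admissible tree $T$ with $L(T)\le(1+\epsilon)\opt$ in $O(k/\beta^2)$ rounds.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:upper} with an exponent $\beta'=\Omega(\beta)$ such that $(mM)^{\beta'}\le m^{\beta/2}$. Arrange the machines in a tree of fan-out $\lceil m^{\beta/2}\rceil$ and height $O(1/\beta)$. The root holds the state of the streaming algorithm and broadcasts it before each pass. A pass computes only sums and summaries from Lemma \ref{lem:summary}. Each machine computes these for its own observations, and the results are merged up the tree. This respects the memory bound and takes $O(1/\beta)$ rounds for each of the $O(k/\beta)$ passes.
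\end{proof}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma \ref{lem:summary}]
Keep buffers of $b$ points, where points in a buffer of level $i$ have weight $2^i$. Arriving points fill buffers of level $0$. When two full buffers have the same level $i$, pair up their $2b$ points and keep one point of each pair. The kept points form a buffer of level $i+1$.

If the kept points are chosen at random, the weight in a fixed box changes by $2^i$ times a sum of at most $b$ independent signs. There are at most $|\mathcal X|^2$ nonempty boxes. By Hoeffding's inequality and a union bound, some choice changes every box by at most $2^i\zeta$, where $\zeta=\sqrt{2b\ln(4|\mathcal X|^2)}$. We find such a choice by exhaustive search, using $b$ bits and a few counters.

At most $w/(2^{i+1}b)$ reductions occur at level $i$, and reductions occur at no more than $\log W$ levels. The total error is thus at most $w\zeta\log W/(2b)$. This is at most $\delta w$ for some $b=O(\delta^{-2}\log|\mathcal X|\log^2W)$. At any time $O(\log W)$ buffers are stored.

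To merge summaries, pool their buffers, regroup the partly filled buffers of level $0$, and reduce as before. The bound on the number of reductions does not depend on their order.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
We use induction on $\ell$. For $\ell=0$ take $A=B=0$. For $\ell\ge1$, assume by symmetry that Alice knows $w_1$. Fixing the first digit to any $i\in\Sigma$ gives an instance of length $\ell-1$. Let $A_i,B_i$ be its functions, which are bounded by $H'=(2n)^{\ell-1}$. Write $x=(i,x')$ and define
\[
B(i,x')=2H'i+B_i(x'),\qquad
A(i,x')=-2H'w_1+\begin{cases}-H'&\text{if }i<w_1,\\ A_{w_1}(x')&\text{if }i=w_1,\\ H'&\text{if }i>w_1.\end{cases}
\]
Bob can compute $B$ without knowing $w_1$. Both functions are nondecreasing and bounded in absolute value by $2nH'$. Their sum is at most $-2H'$ if $i<w_1$, and at least $2H'$ if $i>w_1$. If $i=w_1$, it equals $A_{w_1}(x')+B_{w_1}(x')$, which has the required sign by induction.
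\end{proof}

\begin{thebibliography}{99}
\bibitem{AKZ} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019. arXiv:1903.05617.
\bibitem{BCEG} A. Bagchi, A. Chaudhary, D. Eppstein and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. \emph{ACM Transactions on Algorithms}, 2007.
\bibitem{CART} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.
\bibitem{DH} P. Domingos and G. Hulten. Mining high-speed data streams. In \emph{KDD}, 2000.
\bibitem{EGJK} W. Ehm, T. Gneiting, A. Jordan and F. Kr\"uger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B}, 2016.
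\bibitem{GM} S. Guha and A. McGregor. Lower bounds for quantile estimation in random-order and multi-pass streaming. In \emph{ICALP}, 2007.
\bibitem{HRS} X. Hu, C. Rudin and M. Seltzer. Optimal sparse decision trees. In \emph{NeurIPS}, 2019.
\bibitem{JSNF} I. Jubran, E. E. Sanches Shayda, I. Newman and D. Feldman. Coresets for decision trees of signals. In \emph{NeurIPS}, 2021.
\bibitem{KLMY} D. M. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019.
\bibitem{Kob} S. G. Kobourov, M. L\"offler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge and J. Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756, 2022.
\bibitem{MYZ} X. Mao, G. Yang and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.
\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. In \emph{STOC}, 1991.
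\bibitem{OS} S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In \emph{AAAI}, 2021.
\bibitem{PTV} H. Pham, H. Ta and H. T. Vu. Constructing decision trees from data streams. In \emph{ISIT}, 2025. arXiv:2403.19867.
\bibitem{TV} H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.
\bibitem{Tatti} N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525, 2026.
\bibitem{Yeh} A. Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 2020.
\end{thebibliography}

\end{document}
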